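# Decoding at the Information Rate Without a Trellis on Partial-Response Channels with Long Random Tails

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider Gaussian inter-symbol interference channels made of a short partial-response target and a long tail of individually weak taps. The delays and magnitudes of the tail are arbitrary, its total power need not be small, and its signs are random. Fix a symmetric finite alphabet, bounds on the target length and on the signal-to-noise ratio, and a gap $\varepsilon>0$. For most sign patterns, we prove that the uniform-input information rate can be approached within $\varepsilon$ using $O(\log L)$ operations per symbol, where $L$ is the length of the tail. The detector is fully parallel and its number of iterations does not depend on $L$. The Bethe free energy may have several local minima. They are overcome by a sparse pilot pattern, which we construct for every such delay profile. A simpler argument covers every channel with a bounded number of nonzero taps. The constants are not made explicit.

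## I. INTRODUCTION

A front-end equalizer shortens a recording or radio channel only approximately. What remains is a short partial-response (PR) target together with many weak echoes, which may be spread over a long interval and may carry much of the received power. Treating them as noise loses rate. Including them in a trellis requires a number of states that is exponential in the memory.

Several code families approach the uniform-input information rate of a channel with inter-symbol interference (ISI). They include multilevel low-density parity-check (LDPC) codes [2], spatially coupled codes [3], polar codes [4] and Reed–Muller codes [5]. Their analyses assume a trellis or an optimal decoder, so they do not remove this cost.

Anguita, Chertkov, Neifeld and Vasic [1] replaced the trellis by parallel message passing derived from the Bethe free energy. Their equations treat the channel exactly when it has two taps. They left open the optimal equations for longer responses.

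A natural candidate is expectation propagation [6], which performs well as an equalizer [7]. Its state evolution is known for rotationally invariant matrices [8] and for sufficiently delocalized ones [9], [10]. Random precoding puts a channel into such a class [11], but the transmitted symbols then leave the given alphabet. Convolutions with many input streams and a short filter are treated in [12]. Even when state evolution holds, the iteration can stop at a poor fixed point. Spatial coupling cures this when the designer may choose the coupling [13]–[16].

Here we show that parallel message passing, with a small density of pilots, approaches the information rate for a short target plus any tail of weak taps with random signs. Two features separate this problem from a channel with identically distributed taps.

First, the interference due to the target is not Gaussian. The state of the iteration is therefore a spectrum, and its update involves an infinite lattice model.

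Second, the coupling is imposed by the delay profile. It may be sparse, clustered, or spread over arbitrarily many time scales, as when the power at delay $j$ is proportional to $1/j$. No single window then serves as a coupling width. We construct a bounded *virtual position* of the symbols, in terms of which every profile looks like a spatially coupled chain.

The potential argument for that chain follows the idea of [14], [15]. The use of an algorithm to bound the information from both sides follows [17]. The layered code is that of [2].

Section II states the results. Section III introduces the Bethe free energy, and Section IV constructs the pilots. Section V gives the message-passing equations and their state evolution. Section VI completes the proofs and accounts for complexity and delay.

## II. PRELIMINARIES AND MAIN RESULTS

### A. The discrete ISI channel

Let $\mathcal X=-\mathcal X$ be a finite real alphabet of unit mean square. The channel is

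$$y_i=\sum_j h_jx_{i-j}+z_i, \tag{1}$$

with independent standard Gaussian $z_i$. Let $I(h)$ be its information rate, in nats, for independent uniform inputs. We study the polynomials

$$h(D)=g(D)+p(D)u(D),\qquad u(D)=\sum_{|j|\le L}\sigma_ja_jD^j,\qquad \sum_ja_j^2=1. \tag{2}$$

The target $g$ and the pulse $p$ are real, have degree at most $m$, and satisfy $|g|^2+|p|^2\le P$ on the unit circle. The magnitudes $a_j\ge0$ are arbitrary. The signs $\sigma_j$ are independent and uniform, stay fixed during transmission, and are known to the receiver.

An operation is a real arithmetic operation, a comparison or an exponential. Filter coefficients are computed in advance.

**Theorem 1.** *For every $\mathcal X,m,P$ and $\varepsilon>0$ there are $\delta>0$ and $C$ with the following property. Suppose that $\max_ja_j^2\le\delta$ in (2). For every $n\ge C$ there is a code of length at most $CnL$, independent of the signs, such that for all but a fraction $\varepsilon$ of the sign patterns:*

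1. *its rate is at least $I(h)-\varepsilon$;*
2. *it is decoded with average word error probability at most $e^{-n/C}$, using $C\log L$ operations per symbol in $C\log(nL)$ parallel steps.*

**Theorem 2.** *For every $\mathcal X,k$ and $\varepsilon>0$ there is $C$ with the following property. Let $h$ be any polynomial of degree $L\ge1$ with at most $k$ nonzero coefficients. For every $n\ge C$ some code of length at most $CnL$ and rate at least $I(h)-\varepsilon$ is decoded with average word error probability at most $e^{-n/C}$, using $C$ operations per symbol.*

Theorem 1 is the main result. Theorem 2 applies the amenability idea of [18].

### B. Conventions

Suppose Theorem 1 fails. There is then a sequence of counterexamples with $\delta\to0$ and $C\to\infty$. We will build, along a subsequence, codes whose constants are fixed. Limits and $o(1)$ refer to this sequence, and "bounded" means bounded along it. From now on $C$ denotes fixed constants. We may assume that $g$ and $p$ converge, and we use the same letters for their limits in limiting formulas.

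Choose a power of two $N\le L^2$ with $N/L\to\infty$ more slowly than the constant in the counterexamples. A cyclic prefix of $o(N)$ symbols gives

$$y=Hx+z,\qquad H=g(S)+p(S)U,\qquad U=u(S),$$

where $S$ is the shift on $\mathbb Z_N$. Revealing a run of $2L+m$ inputs in every period of length $N$ separates (1) into independent pieces. Hence

$$I(h)\le N^{-1}I(x;y)+o(1). \tag{3}$$

We also use the weaker channels $y=\sqrt s\,Hx+z$, $0<s\le1$.

We write $\mathbb E$ for the full expectation and $\mathsf E$ for the expectation given the signs. The following facts are standard.

* An additional Gaussian observation with precision matrix $\Delta$ adds information between $\frac12\operatorname{tr}\Delta E_1$ and $\frac12\operatorname{tr}\Delta E_0$. Here $E_0$ and $E_1$ are the error covariances before and after it [19].
* Let $G,G'$ be independent standard Gaussian vectors and $G_c=cG+\sqrt{1-c^2}\,G'$. For smooth Lipschitz functions [20],

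$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\langle\nabla F(G),\nabla F'(G_c)\rangle\,dc,\qquad \mathbb E|F-\mathbb EF|^4\le C\,\mathbb E\|\nabla F\|^4. \tag{4}$$

* A polynomial $F$ of bounded degree in the signs satisfies $\mathbb EF^4\le C(\mathbb EF^2)^2$ [21].
* For every $\varepsilon>0$ there is $\beta>0$ such that binary expander LDPC codes of rate at least $1-\varepsilon$ correct any fraction $\beta$ of errors. Decoding takes linear time and logarithmically many parallel steps [22]. Shortening gives all large lengths.

## III. THE BETHE FREE ENERGY

### A. The symbol map

A *spectrum* is an even, bounded, nonnegative function of the frequency $\omega$. Its average is denoted by $\langle\cdot\rangle$. In the *ideal model* the symbols are indexed by $\mathbb Z$, each is revealed independently with probability $q<1$, and we observe

$$b=\gamma*x+\xi. \tag{5}$$

Here $\gamma$ is a spectrum, and $\xi$ is independent stationary Gaussian noise with that spectrum. Independent observations with spectra $\gamma_1$ and $\gamma_2$ are equivalent to one with spectrum $\gamma_1+\gamma_2$.

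Let $\bar x$ be the conditional mean of $x$, and let $e_q[\gamma]$ be the spectrum of $x-\bar x$. Define

$$T_q[\gamma]=1/e_q[\gamma]-\gamma .$$

Let $I_q^e[\gamma]$ be the information about $x_0$ in $b$ and in the symbols revealed at other positions. For $A=\{1,\dots,r\}$ put

$$I_q[\gamma]=\lim_{r\to\infty}r^{-1}I(x_A;b\mid x_{A^c},\text{ revealed symbols}).$$

The limit exists by subadditivity. By [19], $|I_q[\gamma]-I_q[\gamma']|\le\frac12\langle|\gamma-\gamma'|\rangle$.

**Lemma 1.** *The map $T_q[\gamma]\ge1$ is nondecreasing in $q$ and $\gamma$, and is continuous along increasing bounded sequences of spectra. If $\gamma\le\gamma'$ are bounded away from zero, $w\ge T_q[\gamma']$ and $q\le q'$, then*

$$2I_q[\gamma']-2I_q[\gamma]\ge\Big\langle\log\frac{w+\gamma'}{w+\gamma}\Big\rangle, \tag{6}$$

$$I_q[\gamma]-I_{q'}[\gamma]\le(q'-q)\,I^e_{q'}[\gamma]. \tag{7}$$

*Proof.* Correct $\bar x$ linearly using an additional observation of spectrum $\gamma'-\gamma$. This shows $1/e_q[\gamma']\ge1/e_q[\gamma]+\gamma'-\gamma$, which is monotonicity in $\gamma$. Monotonicity in $q$ is clear, and $T_q[0]=1/(1-q)$. Continuity follows from martingale convergence.

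The limit defining $I_q$ is unchanged if no symbol outside $A$ is revealed. Indeed, the interference of those symbols on $b_A$ has energy $o(r)$, and the covariance of $\xi_A$ is bounded below. Revealing that interference therefore adds only $o(r)$ information. This remains true when further observations of $x_A$ are present.

Let $\Delta=|k|^2$ for a finite filter $k$. Add those outputs of $k*x+\text{white noise}$ that depend only on $x_A$. The error covariance still dominates the one for the full observation of spectrum $\gamma+\Delta$. Hence

$$2I_q[\gamma+\Delta]-2I_q[\gamma]\ge\langle\Delta\,e_q[\gamma+\Delta]\rangle .$$

Divide the segment from $\gamma$ to $\gamma'$ into small steps. In each step keep the upper endpoint $\gamma''$ fixed and approximate the increment in $L^1$ by its Fejér means. The inequality passes to the limit, and $e_q[\gamma'']\ge1/(w+\gamma'')$. Summing and refining the steps gives (6).

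For (7), again reveal symbols only in $A$. The derivative in $q$ of the conditional entropy of $x_A$ is

$$-\sum_{i\in A}H(x_i\mid b,\text{ symbols revealed in }A\setminus\{i\}).$$

Up to $q'$, each entropy in this sum is at least $\log|\mathcal X|-I^e_{q'}[\gamma]$. Integration gives (7). ∎

### B. The channel map

At frequency $\omega$ let $H_\omega=g(e^{i\omega})+p(e^{i\omega})U$. For a diagonal matrix $W$ with entries in a fixed interval $[1/2,\bar w]$, put

$$\rho_i(W,\omega)=\mathbb E\,(W+sH_\omega^*H_\omega)^{-1}_{ii},\qquad \Gamma_i=1/\rho_i-W_i .$$

By the Schur complement formula, the entry being averaged is $1/(W_i+c)$. The variable $c$ lies in $[0,s(H_\omega^*H_\omega)_{ii}]$ and is a nondecreasing function of the other entries of $W$. Thus $0\le\Gamma_i\le sP$. Also $\Gamma_i$ is nondecreasing in $W$, since its derivative in $W_i$ is the variance of the entry divided by $\rho_i^2$.

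Let $d=(d_1,d_2,\dots)$ be independent delays with $\mathbb P(d_k=j)=a_j^2$. Let $\lambda(\omega)=|g+pZ|^2$, where $Z$ is standard complex Gaussian.

**Lemma 2.** *For each $\tau>0$ there are a finite set $\mathcal L$ of nonzero integer linear forms and a polynomial $\Pi_\omega$, with coefficients continuous in $\omega$, such that*

$$\big|\rho_i(W,\omega)-\mathbb E_d\,\Pi_\omega\big(W_i,(W_{i+\ell(d)})_{\ell\in\mathcal L}\big)\big|\le\tau+o(1).$$

*Moreover, $\partial\Gamma_i/\partial W_i\to0$ and $\rho_i(wI,\omega)\to\mathbb E(w+s\lambda)^{-1}$. All three statements are uniform in their arguments.*

*Proof.* Consider a product $X$ of boundedly many factors. Each factor is $U$, $U^T$, or a nonrandom matrix with bounded bandwidth and bounded entries.

Averaging over the signs forces every tap to occur an even number of times. Up to terms of total weight $O(\delta)$, $\mathbb EX$ is therefore a sum over pairings of the factors $U,U^T$. In the $k$th pair these factors become $S^{\pm d_k}$, and we average over $d$.

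Call a pairing *balanced* if it always pairs $U$ with $U^T$. The balanced pairings sum to a banded matrix $\bar X$. In any other pairing the total shift is a nonzero form in $d$, which takes any given value with probability at most $\delta$. Apply the same expansion to two copies of $X$. A pair joining the copies makes both total shifts nonzero forms. Consequently

$$\mathbb EX_{ij}=\bar X_{ij}+O(\delta),\quad \mathbb E|X_{ij}-\bar X_{ij}|^2=O(\delta),\quad \sum_j\big(|\mathbb EX_{ij}|+\mathbb E|X_{ij}|^2\big)=O(1). \tag{8}$$

Now let $M=W+sH_\omega^*H_\omega$. Termwise comparison gives

$$\mathbb E(M^k)_{ii}\le\mathbb E\big[(\bar w+P(1+U)^T(1+U))^k\big]_{ii}.$$

The eigenvalues of the circulant $U$ are uniformly sub-Gaussian. Hence $\mathbb E(e^{4cM})_{ii}\le C$ for some $c>0$. By classical weighted polynomial approximation, some polynomial $\pi$ satisfies $|1/x-\pi(x)|\le\tau'e^{cx}$ on $[1/2,\infty)$, for any given $\tau'>0$. So $\pi(M)_{ii}$ approximates $(M^{-1})_{ii}$ within $C\tau'$ in $L^2$.

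Applying (8) to $\pi(M)$ gives the first two statements. For $W=wI$, the balanced pairings are Wick's formula for $Z$, which gives the third. ∎

### C. The free energy

Fix a small $\eta>0$, representing weak side information. Define

$$\Gamma[w]=\eta+\frac1{\mathbb E(w+s\lambda)^{-1}}-w,$$

$$\Phi_{s,q}(\gamma,w)=2I_q[\gamma]+\big\langle\mathbb E\log(w+s\lambda)-\log(w+\gamma)\big\rangle . \tag{9}$$

This Bethe free energy consists of a symbol term and a channel term, less their common Gaussian part.

Call $(\gamma,w)$ an *upper pair* if $\Gamma[w]\le\gamma\le P+\eta$ and $T_q[\gamma]\le w\le\bar w$. An upper pair remains one when $s$ or $q$ decreases. We will show that the detector can reach an upper pair whose free energy is nearly as low as that of any given upper pair.

## IV. PLACEMENT OF THE PILOTS

### A. A virtual position

In a spatially coupled chain, almost every symbol sees its neighbors at the same distribution of relative positions, and that distribution has small atoms. The next lemma produces these two properties for an arbitrary delay profile.

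**Lemma 3.** *Fix $\mathcal L$ and $\alpha_0>0$. Along a subsequence there are a fixed $K$ and a random function $\varphi:\mathbb Z_N\to\{0,\dots,K\}$ with shift-invariant law and $\mathbb P(\varphi(0)\ne\varphi(1))\to0$, such that the following holds with probability at least $1-\alpha_0$. Given $\varphi$, the vector*

$$\big(\varphi(\ell(d))-\varphi(0)\big)_{\ell\in\mathcal L}$$

*has a distribution function uniformly within $\alpha_0$ of its unconditional one, and each of its coordinates has atoms of mass at most $\alpha_0$.*

*Proof.* We may assume $\mathcal L$ is nonempty. Let $\nu$ be the law of $\ell(d)$ for uniform $\ell\in\mathcal L$. Its atoms are at most $\delta$. Fix a small $\alpha$ and put $\beta=\alpha^3/4$. Write $\|\cdot\|$ for the distance to the nearest integer and $\mathbb T=\mathbb R/\mathbb Z$.

*Step 1: frequencies.* We find $k\le4/\alpha^2$ numbers $\theta_l\to0$ such that the law of $(\theta_lj)_{l\le k}$, for $j\sim\nu$, converges to a measure $\mu$ on $\mathbb T^k$ with

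$$\mu\{\chi=x\}\le\alpha,\qquad \mu\{\chi_{<l}=x,\ \|\chi_l\|>\beta\}\le\alpha\qquad\text{for all }x,l. \tag{10}$$

Suppose $\theta_1,\dots,\theta_{l-1}$ have been chosen. If their limiting law has no atom heavier than $\alpha$, stop. Otherwise take the preimages of slowly shrinking balls about the heavy atoms. These are disjoint sets $A_c\subset\mathbb Z$ whose masses converge to those of the atoms.

Let $j_c$ be a median of $\nu$ on $A_c$, and put $r(j)=|j-j_c|$ there. Let $r_0$ be the largest integer with $\nu\{j\in\bigcup A_c:r(j)\ge r_0\}\ge\alpha$. Then $r_0\to\infty$. Consider

$$\Theta=\{\theta:\ |\theta|\le\beta/(2r_0),\ \ \|\theta j_c\|\le\beta/2\ \text{ for all }c\}.$$

Partition $[0,\beta/(2r_0)]$ according to the cube of side at most $\beta/2$ containing $(\theta j_c)_c$. Subtracting one element from the largest class shows that $\Theta$ has measure at least $\kappa/r_0$, with $\kappa>0$ fixed.

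Any $\theta\in\Theta$ gives $\|\theta j\|\le\beta$ when $r(j)\le r_0$. This is the second condition of (10) for the heavy atoms. For the other $x$ it is automatic.

By the choice of medians, the pairs $j,j'$ in a common $A_c$ with $|j-j'|\ge r_0$ have $\nu\otimes\nu$-mass at least $\alpha^2/2$. For each such pair, the set of $\theta\in\Theta$ with $\|\theta(j-j')\|<\kappa/8$ has measure at most $\kappa/(2r_0)$. Thus some $\theta_l\in\Theta$ separates pairs of mass at least $\alpha^2/4$ by at least $\kappa/8$.

Pass to a convergent subsequence. The probability that two independent points of the limiting law coincide has dropped by at least $\alpha^2/4$. The procedure therefore stops within $4/\alpha^2$ steps. Finally, round each $\theta_l$ to a multiple of $1/N$. Since $L/N\to0$, this does not change $\mu$.

*Step 2: weights.* Let $\psi$ be uniform on $\mathbb T^k$. With braces denoting fractional parts, put

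$$\Delta_l(\chi)=\sum_{i\le l}c_i\big(\{\psi_i+\chi_i\}-\{\psi_i\}\big).$$

We choose positive weights $c_1,\dots,c_{k+1}$ in turn, with $c_{l+1}\le c_l/10$.

By Fubini's theorem, for almost every choice of $c_l$ and almost every $\psi$, the pairs with $\Delta_l(\chi)=\Delta_l(\chi')$ and $\chi_{\le l}\ne\chi'_{\le l}$ are $\mu\otimes\mu$-null. Each atom of $\Delta_l$ then comes from a single value of $\chi_{\le l}$. Put

$$m_l=\sup_t\ \mu\{|\Delta_{l-1}-t|\le2c_l,\ \|\chi_l\|>\beta\},$$

omitting the last condition when $l=k+1$. By (10), the limit of $m_l$ as $c_l\downarrow0$ is at most $\alpha$. Choose $c_l$ so small that

$$\mathbb E_\psi(m_l-\alpha)_+<\alpha/k. \tag{11}$$

In the next step we use $\nu$ in place of $\mu$, with $\chi=\theta j$ and with $\|\chi_l\|\ge2\beta$ in the definition of $m_l$. The conditions are then closed, and $\Delta_{l-1}$ is $\mu$-almost everywhere continuous for almost every $\psi$. Weak convergence and Fatou's lemma show that (11) holds eventually for this version too.

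*Step 3: concentration.* Fix thresholds $t_\ell$ and let

$$F(\psi)=\mathbb P_d\big(\Delta_k(\theta\ell(d))\le t_\ell\text{ for all }\ell\big).$$

Call $j=\ell(d)$ *undecided at level $l$* if $|\Delta_{l-1}(\theta j)-t_\ell|\le2c_l$. Otherwise its comparison with $t_\ell$ does not depend on $\psi_l,\dots,\psi_k$, and it stays decided.

The $l$th term of $\Delta_k(\theta j)$ takes two values at distance $c_l$. The rarer one has probability $\|\theta_lj\|$. Since $c_l>4c_{l+1}$, at most one of them leaves $j$ undecided. Therefore

$$\sum_l\mathbb P_\psi(j\text{ undecided at }l)\,\|\theta_lj\|\le1. \tag{12}$$

Expose the $\psi_l$ in order. The $l$th martingale increment of $F$ is at most, in absolute value,

$$Y_l=\sum_\ell\mathbb E_d\Big[\mathbf 1\{\ell(d)\text{ undecided at }l\}\big(\mathbf 1\{\text{rarer value occurs}\}+\|\theta_l\ell(d)\|\big)\Big].$$

Split $Y_l=Y_l'+Y_l''$ according to whether $\|\theta_l\ell(d)\|<2\beta$. Then $Y_l'\le C$, $\mathbb EY_l'\le C\beta$ and $Y_l''\le Cm_l$. By (12), $\sum_l\mathbb EY_l''\le C$. These constants depend only on $|\mathcal L|$. It follows that

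$$\operatorname{Var}F\le Ck\beta+C\alpha+C\sum_l\mathbb E(m_l-\alpha)_+\le C\alpha .$$

Now take $\varphi(i)=\lfloor c_{k+1}^{-1}\sum_lc_l\{\psi_l+\theta_li\}\rfloor$. The atoms of its increments, and the effect of the rounding on $F$, are at most $Cm_{k+1}$.

By monotonicity, uniform closeness of the distribution functions follows from closeness on a grid of quantiles. The size of that grid depends only on $\alpha_0$ and $|\mathcal L|$. Chebyshev's and Markov's inequalities give the assertion once $\alpha$ is small. Shift invariance is clear, and $\mathbb P(\varphi(0)\ne\varphi(1))\to0$ because $\theta_l\to0$. ∎

Call a site $i$ *good* if $\varphi(i+\cdot)$ has the property in Lemma 3.

### B. The averaged chain

For a function $V:\mathbb Z\to[1,\bar w]$ and a frequency $\omega$, define

$$\bar\rho[V](v)=\lim\mathbb E_\varphi\,\rho_0\big((V(v+\varphi(j)-\varphi(0)))_j,\omega\big),\qquad \bar\Gamma[V](v)=\eta+\frac1{\bar\rho[V](v)}-V(v).$$

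Only $2K+1$ values of $V$ enter. By Lemma 2 and the Arzelà–Ascoli theorem, the limit exists uniformly along a subsequence. As in Section III-B, $\bar\Gamma$ is nondecreasing in $V$. It commutes with translations of $v$ and equals $\Gamma[w]$ on the constant function $w$.

Given $\tau\le\eta$, choose the accuracy in Lemma 2, and then $\alpha_0$, small enough. Eventually, for every nonincreasing $V$, every $\omega$ and every good $i$,

$$\big|\eta+\Gamma_i(V\circ\varphi,\omega)-\bar\Gamma[V](\varphi(i))\big|\le\tau,\qquad 0\le\bar\Gamma[V](v)-\bar\Gamma[V](v+1)\le\tau/\bar w. \tag{13}$$

For the first bound, each monomial of $\Pi_\omega$ is a product of nonincreasing functions of the increments of $\varphi$. It is thus a mixture, of bounded total mass, of orthant indicators, and Lemma 3 applies.

For the second bound, compare the two profiles at a good site. Shifting $V$ at the other sites changes $\mathbb E_d\Pi_\omega$ by at most $C\alpha_0$, because the atoms are small and $V$ has bounded variation. Changing the value at the site itself has effect $o(1)$ on $\Gamma_i$, by Lemma 2.

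Now let $(\gamma',w')$ be an upper pair. We iterate on spectra, applying $\bar\Gamma$ at each frequency. For $v<0$ keep $V^t(v)=w'$. For $v\ge0$ put

$$V^0(v)=1,\qquad V^{t+1}(v)=T_q\big[\bar\Gamma[V^t](v)\big]. \tag{14}$$

By induction, $V^t\le w'$, and $V^t$ is nondecreasing in $t$ and nonincreasing in $v$. Let $V_v$ be its limit in $t$, and let $\gamma_v=\bar\Gamma[V](v)$. Let $(\gamma,w)$ be the limit of $(\gamma_v,V_v)$ as $v\to\infty$.

**Proposition 4.** *The pair $(\gamma,w)$ is an upper pair with $\gamma=\Gamma[w]$, and*

$$\Phi_{s,q}(\gamma,w)\le\Phi_{s,q}(\gamma',w')+\tau .$$

*Proof.* By Lemma 1, $V_v\ge T_q[\gamma_v]$ for all $v$, with equality for $v\ge0$. Letting $v\to\infty$ gives the first claim.

Let $V^{(c)}_v=V_{v+1}+c(V_v-V_{v+1})$. Differentiate

$$N^{-1}\mathbb E\log\det\big(\operatorname{diag}(V^{(c)}_{v+\varphi(j)})_j+sH_\omega^*H_\omega\big)$$

in $c$, integrate over $[0,1]$, and sum over $v$. Shift invariance and dominated convergence give

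$$\mathbb E\log\frac{w'+s\lambda}{w+s\lambda}=\sum_v(V_v-V_{v+1})\int_0^1\bar\rho[V^{(c)}](v)\,dc\ \ge\ \sum_v\log\frac{V_v+\gamma_v}{V_{v+1}+\gamma_v}.$$

The inequality uses $V^{(c)}\le V$. By (6),

$$2I_q[\gamma_v]-2I_q[\gamma_{v+1}]\ge\Big\langle\log\frac{V_v+\gamma_v}{V_v+\gamma_{v+1}}\Big\rangle .$$

Add these inequalities and subtract the telescoping sum of $\log(V_v+\gamma_v)$. We obtain

$$\begin{aligned}\Phi_{s,q}(\Gamma[w'],w')-\Phi_{s,q}(\gamma,w)&\ge\sum_v\Big\langle\log\frac{(V_v+\gamma_v)(V_{v+1}+\gamma_{v+1})}{(V_{v+1}+\gamma_v)(V_v+\gamma_{v+1})}\Big\rangle\\&\ge-\sum_v\big\langle(V_v-V_{v+1})(\gamma_v-\gamma_{v+1})\big\rangle\ge-\tau,\end{aligned}$$

by (13). Finally, (6) gives $\Phi_{s,q}(\Gamma[w'],w')\le\Phi_{s,q}(\gamma',w')$. ∎

### C. The pilots

Divide $\mathbb Z_N$ into intervals whose common length is a power of two tending slowly to infinity. Call an interval good if its first site is good. By Markov's inequality we can fix $\varphi$ so that at most a fraction $\tau$ of the intervals are bad, and $\varphi$ changes value in only an $o(1)$ fraction of them.

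All symbols in bad intervals are pilots. Each other symbol is independently made a pilot with probability

$$\eta'=1-\int\min_{x\in\mathcal X}k(t\mid x)\,dt,$$

where $k(\cdot\mid x)$ is the density of $2\eta x+\sqrt{2\eta}\,z$. Note that $\eta'\to0$ as $\eta\to0$.

The receiver can now simulate the channel $k$ exactly. At a non-pilot it samples from the normalized common part $\min_xk$, and at a pilot from the normalized remainder. It thus has independent Gaussian observations of the symbols with precision $\kappa=2\eta$ in good intervals. In bad intervals it generates them with $\kappa=P+2\eta$.

## V. THE MESSAGE-PASSING EQUATIONS

### A. One iteration

Assign a continuous even function $a(\omega)$ to each interval, from a bounded equicontinuous family. Let $[a]$ be the block-diagonal matrix whose blocks are the circulants with these frequency responses. Then $[a][a']=[aa']$. A *profile* $w=(w_0,\dots,w_K)$ assigns $w_{\varphi(i)}$ to the interval with first site $i$.

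An iteration starts from a message $r=Wx+f$. Here $W=[w]$, the profile $w$ consists of trigonometric polynomials with values in $[1/2,\bar w]$, and $f$ is an error. Initially $r=0$, $w=1$ and $f=-x$.

On the interval starting at $i$, let $\rho(\omega)=\rho_i((w_{\varphi(j)}(\omega))_j,\omega)$ and $\Gamma^+=1/\rho-w+\kappa$. These functions are equicontinuous by Lemma 2. For a profile $0<\gamma\le\Gamma^+$ of trigonometric polynomials, compute

$$\hat x=R\,(\sqrt s\,H^Ty+r),\qquad R=(W+sH^TH)^{-1}, \tag{15}$$

$$b=[\gamma/\Gamma^+]\Big([1/\rho]\hat x-r+[\kappa]x+[\sqrt\kappa]z'\Big)+\Big[\sqrt{\gamma-\gamma^2/\Gamma^+}\Big]z'', \tag{16}$$

$$r_i^{\rm new}=F_{\varphi(i)}\big(b,\text{ revealed symbols and fresh Gaussian noise in a fixed window about }i\big). \tag{17}$$

The term $[\kappa]x+[\sqrt\kappa]z'$ is the observation of Section IV-C, and $z''$ is fresh Gaussian noise. In (17), symbols are revealed independently with probability $q$, as in the ideal model.

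The function $F_v$ has bounded first and second derivatives in its real arguments. We require three properties of its error $F_v-w_v^{\rm new}*x$ in the ideal model with spectrum $\gamma_v$:

1. it is odd under a joint change of sign of the symbols and noises;
2. its gradient in $b$ has mean zero;
3. its spectrum is $w_v^{\rm new}$.

Such functions are constructed in Proposition 8. Substitution in (16) gives

$$b=[\gamma]x+\xi,\qquad \xi=Af+B\tilde z,\qquad A=[\gamma/(\Gamma^+\rho)]\,(R-[\rho]), \tag{18}$$

where $\tilde z$ collects $z$ and all the $z',z''$. Both $A$ and $B$ have bounded norm.

### B. State evolution

For a matrix of bounded operator norm put $|X|_k^k=N^{-1}\mathbb E\sum_{ij}|X_{ij}|^k$. We call $X$

* *negligible* if $|X|_2\to0$;
* *small* if $|X|_4\to0$;
* *local* if it is nonrandom and $\lim_{r\to\infty}\limsup N^{-1}\sum_{|i-j|>r}X_{ij}^2=0$;
* *regular* if it is the sum of a local and a small matrix.

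Negligible matrices are small. Any fixed diagonal of a small matrix is negligible. Fejér averaging of the diagonals approximates a local matrix by banded ones of bounded norm. Hence multiplication by a local matrix preserves smallness and regularity.

**Lemma 5.** *The matrices $R-[\rho]$, $A$ and $BB^T+AWA^T-[\gamma]$ are small. For every local $\Delta$, the matrix $BB^T+A\Delta A^T$ is regular.*

*Proof.* Approximate $\Delta$ by a banded matrix, and drop the corner entries of the circulant blocks of $W$. Replace $R$ by $\pi(W+sH^TH)$, with $\pi$ as in Lemma 2. Since $\mathbb E\operatorname{tr}e^{4c(W+sH^TH)}\le CN$ for small $c$, Hölder's inequality for Schatten norms shows that $R$ and $R\Delta R$ change arbitrarily little in $|\cdot|_2$.

For each resulting product $X$, (8) and the fourth-moment inequality give $|X-\bar X|_4\to0$ and $|\mathbb EX-\bar X|_2\to0$. The original matrices have bounded entries, so $R$ and $R\Delta R$ are regular.

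In row $i$ of a balanced pairing, each shifted copy of $W$ acts as convolution with $w_{\varphi(i+\ell(d))}$, apart from an $o(1)$ fraction of $(i,d)$. With the same exception, $i$ may be replaced by the first site of its interval. Convolutions multiply as functions of $\omega$, so we recover the expansion of Lemma 2. The local part of $R$ is therefore $[\rho]$.

The other claims follow from $sRH^THR=R-RWR$ and

$$sRH^THR+(R-[\rho])W(R-[\rho])=R-[\rho]WR-RW[\rho]+[\rho^2w].$$

The right side is $[\rho^2(1/\rho-w)]$ plus a small matrix. ∎

Let $G$ be a standard Gaussian vector independent of the signs. A *letter* is a matrix of bounded bandwidth with bounded entries, whose vector of entries is a smooth $O(1)$-Lipschitz function of $G$. It is *centered* if $\mathsf ED=0$. A *fixed* matrix has bounded norm and depends only on the signs.

Consider a polynomial expression in letters and fixed matrices. Differentiating it gives terms $X'(\partial D)X''$. Call the expression *split* if in each term $X'$ or $X''$ is small.

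**Lemma 6.** *(a) If $X$ is split, then $X-\mathsf EX$ is small, and $N^{-1}\mathbb E\operatorname{tr}(DX)\to0$ for every centered letter $D$.*

*(b) Let $D_1,\dots,D_k$ be centered letters, $A_1,\dots,A_k$ small fixed matrices, and $M$ a fixed matrix. Then $\mathsf E[D_1A_1\cdots A_{k-1}D_k]$ is negligible and $MD_1A_1\cdots D_kA_k$ is small.*

*Proof.* Split each letter into its diagonals and absorb the shifts into the neighboring factors. We may then assume that letters are diagonal.

(a) The squared gradient of $X_{ij}$ is at most a constant times a sum of terms $\sum_l(X'_{il})^2(X''_{lj})^2$. The entrywise square of a bounded matrix has bounded operator norm. So (4) bounds $|X-\mathsf EX|_4^4$ by a sum of terms $C\min(|X'|_4^4,|X''|_4^4)$.

Next apply the covariance formula (4) to $\sum_i\mathsf E[D_{ii}X_{ii}]$. It gives terms $\sum_{ij}\Theta_{ij}X'_{ij}X''_{ji}$, where $\Theta$ is a product of two bounded Jacobians. By Hölder's inequality, their expectations are at most $N|\Theta|_2|X'|_4|X''|_4=o(N)$.

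(b) Use induction on $k$. Let $Y$ be the conditional mean in the statement. The expression $A_1D_2\cdots D_kY^T$ is split, since each part to the left of a letter is small. By (a), $|Y|_2^2\to0$. The product $MD_1A_1\cdots D_kA_k$ is split, since each part to the right of a letter is small. Its conditional mean $MYA_k$ is negligible, so (a) finishes the proof. ∎

**Lemma 7.** *Fix the number of iterations. Given the signs, the joint law of $b$, $x$ and the revealed positions in a fixed window about $i$ approaches that of the ideal model with spectrum $\gamma_{\varphi(i)}$. The convergence is weak, on average over $i$ and the signs. Moreover, $\mathsf Eff^T-W$ and $\mathsf Ef\tilde z^T$ are negligible.*

*Proof.* Generate $x_i$, the event that it is revealed, and the noises in (17) from a Gaussian vector $\zeta_i$ of bounded dimension. Put $G=(\tilde z,\zeta)$.

We may replace these step functions of $\zeta_i$ by smooth ones with the same symmetry. Properties 2 and 3 are restored by an arbitrarily small linear correction, rescaling and addition of filtered noise. All steps are Lipschitz in $\xi$ and $f$, so the iterates change arbitrarily little in mean square. Effects at the ends of the intervals are $o(N)$ in mean square.

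It therefore suffices to study

$$\xi^{t+1}=A_{t+1}f^t+B_{t+1}\tilde z,$$

where $f^t_i$ is a smooth function of a window of $(\xi^t,\zeta)$, and $f^0$ depends only on $\zeta$. Oddness gives $\mathsf E\xi^t=0$ and $\mathsf Ef^t=0$.

Let $J_t=\nabla\xi^t$. Then $\nabla f^t=D_tJ_t+D'_t$, where $D_t$ and the blocks of $D'_t$ are letters. Thus $J_t$ is a sum of products

$$A_tD_{t-1}\cdots A_{k+1}D_kB_k\qquad\text{and}\qquad A_tD_{t-1}\cdots D_kA_kD'_{k-1}, \tag{19}$$

acting on $\tilde z$ and on $\zeta$ respectively. A superscript $c$ denotes evaluation at $G_c$. Put $\Sigma_c=J_t(J_t^c)^T$.

The induction hypothesis at step $t$ has three parts:

* the earlier $D_k$ have negligible conditional means;
* $\Sigma_c$ is regular for each $c$;
* $\mathsf E\xi^t(\xi^t)^T-[\gamma^t]$ is small.

Centering the earlier $D_k$ changes (19) negligibly. By Lemma 6(b), $\partial\xi^t/\partial\zeta$ is then small.

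*Gaussian windows.* Let $F$ be a linear combination of coordinates near $i$ of $\xi^t$ and $\zeta$, evaluated at $G$ and $G_c$. Apply (4) to $\mathsf E[Fe^{i\theta F}]$, as in the Malliavin–Stein method [20]. The inner product of gradients that appears consists of a constant, near-diagonal entries of matrices $\Sigma_{c'}$, and near-diagonal entries of $\partial\xi^t/\partial\zeta$. On average over $i$, it is within $o(1)$ of a nonrandom number.

The characteristic function $\phi$ of $F$ therefore satisfies $\phi'(\theta)=-\theta v\phi(\theta)+o(1)$, with $v$ independent of the signs. The windows are asymptotically jointly Gaussian, and those of $\xi^t$ are independent of those of $\zeta$. Their coordinates are uniformly sub-Gaussian, so moments converge as well.

This proves the statement about windows. By property 2, $\mathsf ED_t$ is negligible, and we center $D_t$ too.

*The error covariance.* We claim that $\mathsf E[\nabla f^t(\nabla f^{t,c})^T]$ is local up to a negligible matrix.

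Consider first the two cross terms containing one $J_t$. By (19) they are, up to transposition, sums of products $D_tA_t\cdots A_kD''$, with $D''$ a letter. Split $D''$ into its mean and its centered part. Lemma 6(b) shows that the conditional means are negligible.

Let $\bar\Sigma_c$ be the local part of $\Sigma_c$. The conditional means of $D'_t(D_t'^c)^T$ and $D_t\bar\Sigma_c(D_t^c)^T$ are local up to negligible matrices, by the Gaussian window laws.

It remains to treat $Y=\mathsf E[D_t(\Sigma_c-\bar\Sigma_c)(D_t^c)^T]$. The expression $(\Sigma_c-\bar\Sigma_c)(D_t^c)^TY^T$ is split:

* at a letter of $J_t$, the left part is small;
* at a letter of $J_t^c$, the right part is small by Lemma 6(b);
* at $D^c_t$, the left part is $\Sigma_c-\bar\Sigma_c$.

Lemma 6(a) gives $|Y|_2\to0$, which proves the claim.

By (4), $\mathsf Ef^t(f^t)^T$ is local up to a negligible matrix. Property 3 and the window laws identify it with $[w^{\rm new}]$. Also $\mathsf Ef^t\tilde z^T=\mathsf E\,\partial f^t/\partial\tilde z$ is negligible, by (19) and Lemma 6(b). For $t=0$ these conclusions are immediate.

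*The next step.* The new $\Sigma_c$ is split. Its conditional mean is

$$B_{t+1}B_{t+1}^T+A_{t+1}\mathsf E[\nabla f^t(\nabla f^{t,c})^T]A_{t+1}^T$$

plus negligible cross terms. Lemmas 5 and 6(a) show that it is regular. Lemma 5 also gives the covariance of $\xi^{t+1}$. ∎

### C. The iteration follows the averaged chain

Call a profile of spectra *attainable* if it is an $L^1$ limit of profiles, each produced by a fixed number of iterations (15)–(17).

**Proposition 8.** *The spectra $\gamma$ and $w$ of Proposition 4 are attainable as constant profiles.*

*Proof.* There are two steps.

*Channel step.* Suppose $V$ is nonincreasing and its restriction to $\{0,\dots,K\}$ is attainable. Then every profile with $\eta\le\gamma_v\le\bar\Gamma[V](v)$ is attainable.

Indeed, (13) and the choice of $\kappa$ give $\Gamma_i+\kappa\ge\bar\Gamma[V](\varphi(i))$ on every interval. Replacing $V$ by an approximation $\tilde w$ lowers the left side by at most $C\max_v|\tilde w_v-V_v|$, which is small in $L^1$. For $\tilde w$, take the infimum of $\Gamma^+$ over the intervals with $\varphi=v$ and over the tail of the sequence. This infimum is continuous and at least $2\eta$. We can therefore choose a trigonometric polynomial below it, at least $\eta/2$, and close to $\gamma_v$ in $L^1$.

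*Symbol step.* If such a $\gamma$ is attainable, then so is every profile with $1\le w_v\le T_q[\gamma_v]$ and $w_v\le\bar w$.

Drop the index $v$, and write $e=e_q[\gamma]$ and $T=T_q[\gamma]$. The orthogonality of $x-\bar x$ to $b$ shows that the linear regression of $\bar x$ on $\xi$ is $e*\xi$. It also shows that

$$\bar x-e*b=e(T-1)*x+n,$$

where $n$ is uncorrelated with $x$ and has spectrum $e^2(T-1)$.

Approximate $\bar x$ in mean square by the conditional mean on a finite window. Apply this window function to an observation whose spectrum $\tilde\gamma\ge\eta/2$ is produced by the iteration and is close to $\gamma$. Subtract $k*b$, where $k$ is the mean gradient of the window function. By Gaussian integration by parts, $k$ is its regression filter on $\xi$, so $k$ is close to $e$ in $L^2$.

The result $r'$ has mean gradient zero. It equals $c*x+n'$, with $n'$ uncorrelated with $x$ and of spectrum $S'$. The trigonometric polynomials $c$ and $S'$ are close in $L^1$ to $e(T-1)$ and $e^2(T-1)$.

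For a small $\epsilon>0$, choose a continuous $0\le\mu\le\min(|c|^2/(S'+\epsilon),\bar w-1)$ close to $w-1$ in $L^1$. Put $\tilde w=1+\mu-\epsilon$. The spectrum of $(\mu/c)*r'-\tilde w*x$ is at most

$$(1-\epsilon)^2+\mu<\tilde w.$$

The strict inequality survives when $\mu/c$ and $\tilde w$ are replaced by nearby trigonometric polynomials. Fill the difference with Gaussian noise through a finite filter, using the Fejér–Riesz theorem. This defines $F_v$ with properties 1–3.

Alternating the two steps shows that each $V^t$ in (14), and hence $V$, is attainable on $\{0,\dots,K\}$. For $v\ge0$ we have $\gamma\le\gamma_v$ and $w\le V_v=T_q[\gamma_v]$. One more application of the steps gives the result. ∎

## VI. CODING AT THE INFORMATION RATE

### A. The rates of the layers add up to the information rate

Fix a large integer $Q$, and let $\bar w=T_{1-1/Q}[P+\eta]$. Start at $(s,q)=(1,1-1/Q)$ with the upper pair $(P+\eta,\bar w)$. By Jensen's inequality, its free energy is at most $2\log|\mathcal X|/Q$.

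Lower $q$ to $0$, and then $s$ to $1/Q$, in steps of $1/Q$. At each point apply Proposition 4 to the current pair. Let $I_j$ be the value of $I^e_q[\gamma]$ obtained at $(1,j/Q)$. Let $\mu_k$ be the value of $\langle\mathbb E\,\lambda/(w+s\lambda)\rangle$ obtained at $(k/Q,0)$.

By (7), the step down from $q=j/Q$ raises $\Phi$ by at most $2I_j/Q$. By concavity, the step down from $s=k/Q$ lowers it by at least $\mu_k/Q$. The last pair has $\gamma\le\eta+P/Q$, so its free energy is at least $-\eta-P/Q$. Therefore

$$\frac1{2Q}\sum_{k=2}^Q\mu_k\le\frac1Q\sum_{j=1}^{Q-1}I_j+O(1/Q+\eta+Q\tau). \tag{20}$$

Use all the pilot sets together. Their expected density is at most $2Q\tau+\eta'$. At $(k/Q,0)$, the estimate (15) has error $R(\sqrt sH^Tz+f)$. By Lemmas 5 and 7, in probability over the signs,

$$N^{-1}\mathsf E\|H(\hat x-x)\|^2=N^{-1}\operatorname{tr}(H^THR)+o(1)=\langle1-w\rho\rangle/s+o(1).$$

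By Proposition 8, this can be made at most $\mu_k+\tau+o(1)$.

The minimum mean-square error of $Hx$, given the output and the pilots, is no larger. It is nonincreasing in $s$ and is at most $4PN$. Half its integral over $s$ is the conditional mutual information [19]. With (3) and (20), we obtain

$$I(h)\le\frac1Q\sum_{j=1}^{Q-1}I_j+O(1/Q+\eta+\eta'+Q\tau) \tag{21}$$

for all but an $o(1)$ fraction of the signs. The implied constant depends only on $P$ and $\mathcal X$.

### B. Proof of Theorem 1

It suffices to achieve a gap $O(\varepsilon)$. Take $Q=\lceil1/\varepsilon\rceil$ and an outer expander code of rate at least $1-\varepsilon$, correcting a fraction $\beta$ of errors.

For any channel with uniform input on $\mathcal X$, the information density $\imath$ satisfies $\imath\le\log|\mathcal X|$ and $\mathbb P(\imath<-t)\le e^{-t}$. Its variance is therefore bounded uniformly over channels. Hence one length $k_0$ serves all channels: a random code of that length, with rate $\varepsilon$ below the mutual information, has error probability at most $\beta/8$ under threshold decoding. We take $k_0\ge1/\varepsilon$. Now choose $\eta$ and $\tau$ so that the error in (21) is $O(\varepsilon)$ and $k_0(2Q\tau+\eta')\le\beta/8$.

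A *frame* consists of $k_0$ cyclic blocks. Give every position an independent uniform label in $\{1,\dots,Q\}$. In each block, list the positions of label $j+1$ in random order and use the first $\lfloor(1-\varepsilon)N/Q\rfloor$ as slots. There are enough of them with probability $1-o(1)$.

Corresponding slots in the $k_0$ blocks carry one inner word of rate $(I_j-\varepsilon)_+$, rounded down to whole bits, with its own random codebook. All remaining positions carry known uniform symbols. The pilots overwrite any slot that they meet. The transmitted symbols are then independent and uniform. For each $j$, one outer code protects the inner messages of $n$ frames.

At stage $j$, the positions of label at most $j$ are known, so $q=j/Q$. By martingale convergence, a finite window of the ideal model provides information arbitrarily close to $I_j$. For a fixed window this information is continuous in $\gamma$. By Proposition 8 and Lemma 7, a fixed number of iterations makes the window about each slot converge in law to such a channel.

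The blocks are independent given the signs. Assume the earlier stages are correct, and count every inner word that meets a pilot as an error. For all but an $o(1)$ fraction of the signs, the inner error probability is then at most $\beta/2$. Hoeffding's inequality over the frames bounds the probability that some stage fails by $Qe^{-n\beta^2/2}$.

By averaging, we may fix the labels, codebooks, pilots and auxiliary noises. Markov's inequality then bounds the error by $(2Q/\varepsilon)e^{-n\beta^2/2}$ outside a further fraction $\varepsilon/2$ of the signs. By (21), the rate is at least $I(h)-O(\varepsilon)$.

### C. Complexity and delay

Only (15) is not directly a convolution or a local operation. With $R_0=(\bar w+H^TH)^{-1}$,

$$R=\sum_{k\ge0}\big(R_0(\bar w-W)\big)^kR_0 .$$

The ratio has norm at most $1-1/(2\bar w)$, and $R_0H^T$ has bounded norm. A fixed number of terms therefore gives any prescribed accuracy. Since the iterations are Lipschitz, this truncation preserves the error bounds above.

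Each term, and each matrix $[a]$, is applied by fast Fourier transforms with $O(N\log N)$ operations in depth $O(\log N)$. The window functions and inner decoders have bounded size. The numbers of iterations and stages are bounded, and the outer decoders take linear time and $O(\log(nN))$ parallel steps.

Since $N\le L^2$, the cost is $O(\log L)$ per symbol. The code length is $O(nN)$. By the choice of $N$, this contradicts the assumption of Section II-B and proves Theorem 1. ∎

### D. Channels with few taps

To prove Theorem 2, use cyclic blocks of length $N=\lceil L/\varepsilon\rceil$. Let $F_r\subset\mathbb Z_N$ be the set of sums of at most $r$ tap delays or their negatives. Since $|F_r|\le(2r+1)^k$, some $r$ bounded in terms of $k$ and $\varepsilon$ satisfies $|F_{r+2}|\le(1+\varepsilon)|F_{r-2}|$.

Order the sites at random, and let $c(i)$ be the first site of $i+F_r$. Make $i$ a pilot unless the first site of $i+F_{r+2}$ lies in $i+F_{r-2}$. Some ordering gives at most $\varepsilon N$ pilots.

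For a non-pilot $i$, the function $c$ is constant on $i+F_2$. Hence the non-pilots that enter any one output lie in a single level set of $c$, which has at most $|F_r|$ elements. Given the pilots, the block splits into independent channels of bounded size. Their mutual informations sum to at least $N(I(h)-O(\varepsilon))$.

Apply the inner and outer codes of Section VI-B to these channels. Each inner decoder has bounded size, which proves Theorem 2. ∎

## VII. CONCLUSIONS

For a short target with a tail of weak, randomly signed taps, the exponential cost of the trellis is not needed to approach the information rate. Equations (15)–(17) achieve it with a number of parallel iterations that does not depend on the memory or on the delay profile. This answers the question of [1] about longer responses for that class, in the sense of achievable rate. Lemma 3 uses only the smallness of the atoms of the delay distribution, and may be useful for other systems whose coupling cannot be designed.

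The constants in Theorem 1 come from compactness, and we make no claim about practical lengths. The theorems do not cover every sign pattern of a long tail, or a tail combined with several strong taps at large separations. Whether every ISI channel can be decoded near its information rate in time polynomial in the memory is not settled here.
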